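# Convergence of the AC–DC Joint Diagonalization Algorithm: A Sharp Threshold for the Hermitian Problem and a Safeguard for Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The AC–DC algorithm minimizes a weighted least-squares (LS) criterion for non-orthogonal joint diagonalization. Its original analysis concluded, from assumptions on all the iterates, that the parameter updates tend to zero, and left convergence of the parameters open. For the square Hermitian problem, we prove that all the parameters converge to a stationary point once the criterion falls below a threshold determined by the target matrices alone. No other assumption on the iterates is needed. The threshold is sharp: starting arbitrarily little above it, a run can satisfy all the original assumptions while its updates fail to vanish. The complex symmetrical problem is covered with a threshold smaller by a factor of at most two. We also give a safeguard, of the same order of cost as an ordinary iteration, under which the column-normalized diagonalizer converges for every target set and every initialization, even when the diagonal matrices diverge.**

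***Index Terms*—Blind source separation (BSS), convergence, joint diagonalization, Łojasiewicz inequality.**

## I. Introduction

Let $\mathcal A=(A_1,\dots,A_K)$ be a set of $N\times N$ "target matrices," and let $w_1,\dots,w_K$ be positive weights. LS joint diagonalization looks for an $N\times M$ matrix $B$ (usually $M=N$) and diagonal matrices $\Lambda_k$ that minimize

$$C=\sum_{k=1}^K w_k\|A_k-B\Lambda_kB^\dagger\|_F^2. \tag{1}$$

In the "Hermitian" problem, the targets are Hermitian, the $\Lambda_k$ are real, and $\dagger$ is the conjugate transpose. We include under this name the case in which all the matrices are real. In the "symmetrical" problem, the targets are complex symmetric, the $\Lambda_k$ are complex, and $\dagger$ is the transpose. In BSS, the directions of the columns of $B$ estimate those of the mixing matrix.

Yeredor's AC–DC algorithm [1] alternates exact minimization over one column of $B$ (AC) with exact minimization over the $\Lambda_k$ (DC). Its analysis assumes that every AC step has a simple largest eigenvalue, that every DC system has full rank, and that certain radii, proportional to the column norms, are bounded away from zero. The conclusion [1, eq. (29)] is that the updates tend to zero. Convergence of the parameters is reported there as an observation without proof.

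Later work obtains convergence of descent methods from the Łojasiewicz inequality [2]–[4], given bounded iterates (or a cluster point) and a sufficient-decrease condition. For non-orthogonal joint diagonalization, Li, Usevich, and Comon [5] prove convergence of gradient-based block methods, assuming bounded iterates. Cai *et al.* [6] treat the LS criterion with columns in a simplex, and obtain boundedness by penalizing the $\Lambda_k$. Two obstacles keep these results from applying to AC–DC.

- An AC step can move a column far for almost no gain when two eigenvalues nearly coincide.
- Criterion (1) may have no minimizer, and its rank-one terms may diverge, as in other tensor problems [7]. McClatchey [8] gives sufficient conditions for the convergence of normalized parameters in such situations, but these are again hypotheses on the sequence.

This paper addresses both obstacles, without penalizing (1).

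- *Theorem 1.* With an acceptance test and a fallback step, the column-normalized diagonalizer travels a finite distance, and hence converges, for all targets and initializations. If its limit has full column rank, all the normalized parameters converge to a stationary point.
- *Theorem 2.* For $M=N$, all the parameters of the unmodified algorithm converge once $C$ falls below a threshold. In the Hermitian problem with $A_1\succ0$, it suffices that $C<w_1\lambda_{\min}(A_1)^2$ at one iteration.
- *Theorem 3.* The Hermitian threshold cannot be raised, and above it the assumptions of [1] do not imply that the updates vanish.

Two observations drive the proofs. After a DC phase, a Łojasiewicz inequality holds for the columns alone, however large the $\Lambda_k$ are. Moreover, a near tie in a square Hermitian AC step yields a singular diagonalizer with nearly the same criterion value, so ties cannot occur at low values of $C$.

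Sections II and III describe the algorithm for the two problems. Section IV treats convergence and computational issues. Section V presents the nonconvergent example, and Section VI concludes. Two technical proofs are deferred to the Appendices.

## II. Minimization Algorithm

We begin with the Hermitian problem. Absorbing $\sqrt{w_k}$ into $A_k$ and $\Lambda_k$, we take all the weights to be one. Vectors and matrix sets carry the real inner products $\langle u,v\rangle=\operatorname{Re}u^Hv$ and $\operatorname{Re}\sum_k\operatorname{Tr}X_k^HY_k$. We put $a=\|\mathcal A\|$ and write $X\otimes\lambda=(\lambda^{[1]}X,\dots,\lambda^{[K]}X)$.

The initial columns $b_l$ of $B$ are nonzero. We work with the *normalized state* $x=(\beta_l,\lambda_l)_{l\le M}$, where

$$\beta_l=b_l/\|b_l\|,\qquad \lambda_l^{[k]}=\|b_l\|^2(\Lambda_k)_{ll}.$$

Let $\hat B=[\beta_1\cdots\beta_M]$. The $l$th term is $\mathcal T_l=\beta_l\beta_l^\dagger\otimes\lambda_l$, and its size is $\sigma_l=\|\lambda_l\|$. We set $s=\max_l\sigma_l$. Then $C=\|\mathcal A-\sum_l\mathcal T_l\|^2$.

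### A. AC Phase

Fix a column $l$ with $\sigma_l>0$, and drop the index $l$. Define

$$\gamma=\lambda/\sigma,\quad \tilde{\mathcal A}=\mathcal A-\sum_{m\ne l}\mathcal T_m,\quad \tilde C=\|\tilde{\mathcal A}\|^2,\quad P=\sum_k\gamma^{[k]}\tilde A_k,\quad \rho=\langle\beta,P\beta\rangle .$$

Replacing $\mathcal T_l$ by $t\,uu^\dagger\otimes\gamma$, with $\|u\|=1$ and $t\ge0$, gives the criterion value

$$\tilde C-2t\langle u,Pu\rangle+t^2. \tag{2}$$

If $\mu=\langle u,Pu\rangle>0$, the best scale is $t=\mu$, and $C$ decreases by the *gain*

$$d=(\mu-\sigma)^2+2\sigma(\mu-\rho). \tag{3}$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $P$, and let $\|P\|$ be its operator norm. By the Cauchy–Schwarz inequality,

$$\mu_1^2+\mu_2^2\le\tilde C,\qquad \|P\|\le\sqrt{\tilde C}\le\sigma+\sqrt C. \tag{4}$$

The AC step of [1] takes $u$ to be an eigenvector for $\mu_1$, and $t=\mu_1$. In the unnormalized parameters, it multiplies $\|b_l\|^2$ by $\mu_1/\sigma$.

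We choose the free phase of $u$ so that $\beta^Hu\ge0$. The phase does not affect the terms. Under any other convention, our statements about the columns hold for the matrices $\beta_l\beta_l^\dagger$ and $b_lb_l^\dagger$.

If $\sigma=0$ or $\mu_1\le0$, we set $\lambda_l=0$ and retain $\beta_l$. This exception never occurs in Theorems 2 and 3.

### B. DC Phase

The DC phase minimizes $C$ over all the $\lambda_l$. If the minimizer is not unique, any one may be used. We call a state *centered* if its $\lambda_l$ are such a minimizer. By orthogonality, a centered state satisfies $C\le a^2$ and $\|\sum_l\mathcal T_l\|\le a$, and it has $\rho_l=\sigma_l$ whenever $\sigma_l>0$.

For $M=N$, let $\chi(\hat B)$ be the smallest singular value of $\hat B$. For any vectors $\xi_l$,

$$\Big\|\sum_l\beta_l\beta_l^\dagger\otimes\xi_l\Big\|^2\ge\chi(\hat B)^4\sum_l\|\xi_l\|^2. \tag{5}$$

When the $\xi_l$ are the changes made by a DC phase, the left-hand side is the gain of that phase.

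### C. The Guard

The gradient of $C$ with respect to $\beta_l$ on the unit sphere has norm $4g_l$, where

$$g_l=\sigma_l\|P_l\beta_l-\rho_l\beta_l\|, \tag{6}$$

and $g_l=0$ if $\sigma_l=0$. Put $G=\max_lg_l$. A centered state is a stationary point of (1) exactly when $G=0$.

The guard enforces a descent condition of the type introduced in [2]. Its fallback is the classical steepest-ascent step for a Rayleigh quotient. Selecting the block by its gradient follows [5] and [9].

> **Guarded iteration**
>
> *Inputs:* A centered state $x$ and a constant $\delta\in(0,1]$, fixed throughout the run.
>
> *Algorithm:*
>
> 1. Compute $G$ and $s$ at $x$. If $G=0$, stop.
> 2. Run any finite number of AC steps and then a DC phase, obtaining $x'$.
> 3. Accept $x'$ if
> $$C(x)-C(x')\ge\delta\,G\max\Big\{\|\hat B'-\hat B\|_F,\ \frac{G}{(s+a)^2}\Big\}. \tag{7}$$
> 4. Otherwise, return to $x$ and choose $l$ with $g_l=G$. Minimize (2) with $u$ restricted to the real plane spanned by $\beta_l$ and $P_l\beta_l$, taking $\langle\beta_l,u\rangle\ge0$. Then run a DC phase.

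*Lemma 1:* The planar step in Step 4 satisfies (7) with $\delta=1$, even before its DC phase.

*Proof:* Put $r=G/\sigma>0$ and $z=(P\beta-\sigma\beta)/r$. The vectors $\beta,z$ are orthonormal. In this basis, the quadratic form has the matrix

$$\begin{bmatrix}\sigma&r\\ r&\rho'\end{bmatrix},\qquad \rho'=\langle z,Pz\rangle.$$

Its largest eigenvalue $\mu$ has the eigenvector $u=\beta\cos\varphi+z\sin\varphi$ with $0<\varphi<\pi/2$, and

$$\mu-\sigma=r\tan\varphi=\frac{r^2}{\mu-\rho'}.$$

We have $\tan\varphi\ge\|u-\beta\|$, and (4) gives $\mu-\rho'\le2(s+a)$. By (3), the gain is at least $2\sigma(\mu-\sigma)$. It is therefore at least $2G\|u-\beta\|$, and also at least $\sigma r^2/(s+a)\ge G^2/(s+a)^2$. ∎

## III. "Symmetrical" Problem

Here $\gamma$ is complex. Put $S=\sum_k\overline{\gamma^{[k]}}\tilde A_k$, and define the real-linear operator $Pu=S\bar u$. It is self-adjoint for the real inner product. By Takagi's factorization, its $2N$ eigenvalues are the singular values of $S$ and their negatives.

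With this $P$, formulas (2) and (3) are unchanged, and (4) follows from $\|S\|_F^2\le\tilde C$. The AC step of [1] again selects an eigenvector for $\mu_1$. We choose its sign so that $\langle\beta,u\rangle\ge0$. Sections II-B and II-C apply verbatim.

To treat both problems together, we set $\omega=1$ for the Hermitian problem and $\omega=1/2$ for the symmetrical problem.

## IV. Convergence and Computational Issues

Let $x_n$ be the centered state after $n$ iterations, and mark its associated quantities by the index $n$. The values $C_n$ decrease to a limit $C_\infty$. Put

$$d_n=C_n-C_{n+1},\qquad E_n=C_n-C_\infty.$$

The letter $L$ denotes positive constants that do not depend on $n$ and may change from line to line.

### A. The Guarded Algorithm

The following inequality, proved in Appendix A, places no bound on the $\lambda_l$ and no rank condition on the DC system.

*Lemma 2:* For every $\mathcal A$, $M$, and $c\in\mathbb R$, there are $L,\eta>0$ and $\theta\in[1/2,1)$ such that every centered state with $0<C-c<\eta$ satisfies $(C-c)^\theta\le LG$.

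Apply the lemma with $c=C_\infty$. If $d_j>0$, concavity gives $(1-\theta)d_jE_j^{-\theta}\le E_j^{1-\theta}-E_{j+1}^{1-\theta}$. Hence, with or without the guard, for all large $n$,

$$\sum_{j\ge n,\ d_j>0}\frac{d_j}{G_j}\le LE_n^{1-\theta}. \tag{8}$$

**Theorem 1:** *Consider either problem, with any $N,M,K$, any targets, and any initialization. The guarded algorithm either stops at a stationary point or produces an infinite sequence with the following properties.*

1. *$\sum_n\|\hat B_{n+1}-\hat B_n\|_F<\infty$. In particular, $\hat B_n$ converges to a limit $\hat B_\infty$.*
2. *$G_n/(s_n+a)\to0$, and every finite cluster point of $(x_n)$ is stationary.*
3. *If the limiting matrices $\beta_l\beta_l^\dagger$ are linearly independent, as they are when $\hat B_\infty$ has full column rank, then $(x_n)$ has finite length and converges to a stationary point.*

*Proof:* By Lemma 1, every iteration satisfies (7). Thus $\|\hat B_{n+1}-\hat B_n\|_F\le d_n/(\delta G_n)$, and (8) proves the first property.

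By (7) again, $\delta G_n^2/(s_n+a)^2\le d_n\to0$. The centered states form a closed set and $G$ is continuous, so the second property follows.

Under the hypothesis of the third property, the DC solution is a smooth function of $\hat B$ near $\hat B_\infty$, and hence is Lipschitz there. The first two properties then give the third. ∎

### B. The Unmodified Algorithm

Let $M=N\ge2$, and define two levels that depend only on the targets:

$$C_s=\inf\{C:\chi(\hat B)=0\},\qquad C_*=\lim_{t\downarrow0}\ \inf\{C:\chi(\hat B)\le t\}. \tag{9}$$

Clearly $C_*\le C_s$. Computable lower bounds are given in Section IV-C. The next lemma shows that the eigenvalue assumption of [1] holds automatically, and uniformly, below $\omega C_s$.

*Lemma 3:* Let $0\le c<\omega C_s$ and $\nu=\sqrt{c/(\omega C_s)}$. At every state with $C\le c$, centered or not, every column satisfies

$$\sigma\ge\sqrt{C_s}-\sqrt c,\qquad \mu_1>0,\qquad \mu_2\le\nu\mu_1,\qquad \|P\|\le\frac{\mu_1}{1-\nu}. \tag{10}$$

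*Proof:* In (2), take $t=0$ and let $u$ be another column. This shows that $\tilde C\ge C_s$, and (4) gives the bound on $\sigma$.

The minimum of (2) is at most $c<\tilde C$. Therefore $\mu_1>0$ and

$$\mu_1^2\ge\tilde C-c\ge(1-\nu^2)\tilde C\ge(1-\nu)^2\|P\|^2.$$

The first of these inequalities, together with (4), also gives $\mu_2^2\le c$.

It remains to bound $\mu_2/\mu_1$ when $\mu_2>0$. In the symmetrical problem, $\mu_1^2\ge C_s-c\ge C_s/2$, which suffices.

In the Hermitian problem, the other $N-1$ columns lie in a hyperplane. By the Courant–Fischer theorem, this hyperplane contains a unit vector $u$ with $\langle u,Pu\rangle\ge\mu_2$. Using $u$ as the $l$th column makes $\hat B$ singular, so (2) gives $\tilde C-\mu_2^2\ge C_s$. Hence $\mu_1^2\ge\mu_2^2+C_s-c$, and

$$\frac{\mu_2^2}{\mu_1^2}\le\frac{\mu_2^2}{\mu_2^2+C_s-c}\le\frac c{C_s}.\qquad\blacksquare$$

A *full iteration* consists of at most $q$ AC steps, visiting every column in any order, followed by a DC phase. The number $q$ is arbitrary but fixed.

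**Theorem 2:** *Let $M=N\ge2$, and run AC–DC without the guard from a centered state with $C_0<\omega C_s$.*

*(a) With full iterations, exactly one of the following holds.*

- *(i) The normalized state and the original parameters $B,\Lambda_1,\dots,\Lambda_K$ have finite length, counting every AC and DC step. They converge to a stationary point with invertible $B$.*
- *(ii) $s_n\to\infty$, $\chi(\hat B_n)\to0$, and $C_\infty\ge C_*$. Every column $\beta_l$ with $\liminf_n\sigma_{l,n}/s_n>0$ still converges.*

*In particular, (i) holds whenever $C_0<\min\{C_*,\omega C_s\}$. For the Hermitian problem, this condition is simply $C_0<C_*$.*

*(b) If each iteration consists of one AC step on a column with $g_l=G$, followed by a DC phase, then all the conclusions of Theorem 1 hold.*

*Proof:* Apply Lemma 3 with $c=C_0$. Consider an AC step from $\beta$ to $u$. Expanding $\beta$ in eigenvectors of $P$ and using our phase convention, we obtain

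$$\mu_1-\rho\ge(\mu_1-\mu_2)(1-\langle u,\beta\rangle^2)\ge\tfrac12(1-\nu)\mu_1\|u-\beta\|^2, \tag{11}$$

$$\|(\mu_1I-P)\beta\|^2\le2\|P\|(\mu_1-\rho). \tag{12}$$

Note also that $g_l/\sigma_l=\min_{t\in\mathbb R}\|(tI-P)\beta\|$.

We prove (b) first. By (10)–(12) and (3),

$$G\|u-\beta\|\le\frac{2\sigma(\mu_1-\rho)}{1-\nu}\le\frac d{1-\nu}.$$

The AC step also gains at least as much as the planar step. Thus (7) holds with $\delta=1-\nu$, and the run is a guarded run in which every trial is accepted.

For (a), consider the AC steps leading from $x_n$ to $x_{n+1}$. By (3), each changes a size by at most $\sqrt{d_n}\le\sqrt c$. By (10), all sizes are bounded below. Hence, during these at most $q$ steps, the $l$th size stays within a constant factor of $\sigma_{l,n}$. By (3) and (11), each step on column $l$ satisfies

$$|\Delta\sigma_l|+\sigma_{l,n}\|\Delta\beta_l\|\le L\sqrt{d_n}, \tag{13}$$

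and consequently $\|\Delta\mathcal T_l\|\le L\sqrt{d_n}$.

Let $P$ be the operator of column $l$ at $x_n$. Let $P'$, with largest eigenvalue $\mu_1'$, be its operator when that column is first visited. Only other terms have changed in between, so $\|P-P'\|\le L\sqrt{d_n}$. By (12), (3), and (4),

$$\|(\mu_1'I-P')\beta_l\|^2\le\frac{\sigma_{l,n}+\sqrt c}{\sigma_{l,n}}\,d_n\le Ld_n.$$

It follows that $G_n\le Ls_n\sqrt{d_n}$. Substituting this into (8) gives, for large $n$,

$$\sum_{j\ge n}\frac{\sqrt{d_j}}{s_j}\le LE_n^{1-\theta}. \tag{14}$$

Suppose that $s_n\to\infty$. By (5), $\chi(\hat B_n)^4s_n^2\le a^2$. Thus $\chi(\hat B_n)\to0$, and $C_\infty\ge C_*$ by (9). The remaining assertion of (ii) follows from (13) and (14).

Otherwise, there is a number $R$ such that $s_n\le R$ infinitely often. The set of states with $C\le c$ and $s\le R+1+q\sqrt c$ is compact. Since $c<C_s$, the function $\chi$ has a positive minimum on it. By (5) and (13), every iteration with $s_n\le R+1$ therefore moves the normalized state a total distance of at most $L\sqrt{d_n}$.

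By (14), these distances have a finite sum. Choose $n_0$ with $s_{n_0}\le R$, so large that the remaining part of this sum is less than one. By induction, $s_n\le R+1$ for all $n\ge n_0$. Hence the normalized state has finite length. Its limit has invertible $\hat B$, and it is stationary because $G_n\le L\sqrt{d_n}\to0$.

Finally, $\|b_l\|^2$ changes only through the factors $\mu_1/\sigma$. The sizes are bounded below and $\sum|\mu_1-\sigma|<\infty$, so the logarithms of these factors are absolutely summable. Each $\|b_l\|$ thus has finite variation and a positive limit. This proves (i). ∎

### C. Size of the Thresholds

Call a square decomposition *identifiable* if $B$ is invertible and the $\lambda_l$ are pairwise linearly independent. The last two parts of the next lemma are in the spirit of the existence bounds of Evert and De Lathauwer [10], [11].

*Lemma 4:* With the weights absorbed into the targets, the following hold.

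1. $C_s\ge\lambda_{\min}(\sum_kA_kA_k^H)$.
2. In the Hermitian problem, if $\sum_kv_kA_k\succeq\tau I\succ0$ for a real unit vector $v$, then $C_*\ge\tau^2$.
3. $\sqrt{C_*}$ is 1-Lipschitz in $\mathcal A$, and it is positive if $\mathcal A$ has an exact identifiable decomposition.

*Proof:* If $z^HB=0$ and $\|z\|=1$, then $C\ge\sum_k\|z^HA_k\|^2$. This proves the first part.

For the second, let $C\le c<\tau^2$. The same combination of the fitted matrices has the form $X=\hat BD\hat B^H$ with $D$ diagonal, and $X\succeq(\tau-\sqrt c)I$. Since $\hat B$ is square, $D\succ0$. Therefore $\|D\|\le\operatorname{Tr}X\le\sqrt N(a+\sqrt c)$, and

$$\chi(\hat B)^2\ge\frac{\tau-\sqrt c}{\sqrt N(a+\sqrt c)}.$$

Thus $C_*\ge c$, and we let $c\uparrow\tau^2$.

For the third, $\sqrt{C_*}$ is a limit of distance functions, so it is 1-Lipschitz. An identifiable set has linear combinations $X,X'$ such that $X$ is invertible and $X'X^{-1}$ has distinct eigenvalues. If fitted sets tend to $\mathcal A$, their columns eventually form eigenbases of matrices tending to $X'X^{-1}$. These bases converge up to order and phases, so $\chi(\hat B)$ cannot tend to zero. ∎

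With the original weights and $A_1\succ0$, Lemma 4 gives the Hermitian test $C<w_1\lambda_{\min}(A_1)^2$ quoted in the Introduction. A whitening initialization, $BB^H=A_1$, gives $C_0\le\sum_{k\ge2}w_k\|A_k\|_F^2$. It therefore passes the test for all sufficiently large $w_1$, whatever the other targets are.

Divergence of the $\lambda_l$ does occur. Take

$$A_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A_2=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

Here $C_s\ge1$. The infimum of $C$ is zero, because an arbitrarily small change makes $A_2$ positive definite. It is not attained, because $A_2A_1^{-1}$ is not diagonalizable. A polynomial has finitely many critical values, so a run can start below all of them and below one. Such a run falls under (ii). Its two sizes differ by at most $a$, so both columns nevertheless converge.

### D. Rates and Computational Load

The rate argument below is that of [3]. Obtaining generic linear rates from Morse theory is also a known method (see [12]).

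*Corollary:* In Theorem 1, property 3, and in Theorem 2(a)(i), we have $\|x_n-x_\infty\|=O(n^{-\alpha})$ for some $\alpha>0$. For $M=N\ge2$ and Lebesgue-almost every target set, the convergence is geometric whenever the limit is identifiable.

*Proof:* In both cases $s_n$ is bounded. The preceding proofs give, for large $n$,

$$E_n-E_{n+1}\ge G_n^2/L\ge E_n^{2\theta}/L,\qquad \|x_n-x_\infty\|\le LE_n^{1-\theta}.$$

The first relation gives $E_n=O(n^{-1/(2\theta-1)})$ if $\theta>1/2$, and geometric decay if $\theta=1/2$.

On the manifold of identifiable tuples of terms, the map $(\mathcal T_l)\mapsto\sum_l\mathcal T_l$ is an immersion. To see this, use a congruence to make $\beta_l$ the coordinate vector $e_l$. A tangent vector then has the components

$$(z_le_l^\dagger+e_lz_l^\dagger)\otimes\lambda_l+e_le_l^\dagger\otimes\xi_l,\qquad (z_l)_l=0.$$

If their sum vanishes, the diagonal entries give $\xi_l=0$. The off-diagonal entries then give $z_l=0$, by pairwise independence.

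For almost every point of a Euclidean space, the squared distance from that point has only nondegenerate critical points on a given submanifold [13, Th. 6.6]. Apply this to countably many embedded pieces of our immersion. Near a nondegenerate critical point, centered states satisfy $|C-C_\infty|\le LG^2$. We may thus take $\theta=1/2$ along the run. ∎

For $M=N$ and a fixed number of sweeps, a full iteration costs $O(KN^3)$ operations [1]. The residual, all the $g_l$, the test (7), and the fallback can also be computed in $O(KN^3)$ operations. The guard therefore preserves the order of the cost per iteration.

## V. Nonconvergence at the Threshold

Powell [14] showed that exact coordinate descent can cycle. The next example shows that AC–DC can fail to converge at precisely the level where Theorem 2 ceases to apply. Take real matrices with $N=M=4$, $K=3$, unit weights, and

$$A_1=\tfrac34\operatorname{diag}(1,-1,0,0),\quad A_2=-\tfrac34(e_1e_2^T+e_2e_1^T),\quad A_3=\epsilon\operatorname{diag}(\tfrac65,\tfrac65,1,1). \tag{15}$$

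Each iteration is one unguarded sweep in the order $1,2,3,4$, followed by a DC phase.

**Theorem 3:** *For every sufficiently small $\epsilon>0$, the targets (15) have*

$$C_*=C_s=\lambda_{\min}(A_3)^2=\epsilon^2.$$

*For every $c>\epsilon^2$, there is a nonempty open set of real initial diagonalizers with $C_0<c$ for which the following hold, however ties are broken.*

1. *$C_n\to\epsilon^2$. The $\Lambda_k$ converge, the column norms converge to positive limits, and the DC systems are uniformly well conditioned.*
2. *The updates of $b_4b_4^T$ do not tend to zero.*

*For uncountably many of these initializations, every AC step also has a simple largest eigenvalue.*

The proof is in Appendix B. The first three columns spiral into a plane. Their small components outside that plane keep changing which direction is best for the fourth column.

The runs in the last assertion satisfy all the assumptions made in [1], yet they violate [1, eq. (29)]. The argument there needs the eigenvalue gaps to be bounded below uniformly, whereas here they are positive and tend to zero. Lemma 3 supplies this uniformity below the threshold. Since the eigenvalues are simple, the same runs occur in the complex Hermitian algorithm.

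## VI. Conclusion

For square problems, the parameters of AC–DC converge once the criterion falls below a level determined by the targets. In the Hermitian problem, this level is sharp. With the guard, the normalized diagonalizer converges at every level, including for targets that have no LS solution.

We do not claim that the limits are global minimizers or, when the diagonal matrices diverge, that the fitted matrices converge. We also do not know whether the factor $1/2$ in the symmetrical problem is necessary.

## Appendix A: A Gradient Inequality for Centered States

We prove Lemma 2 by adapting Kurdyka's curve-selection argument [15]. As in variable projection [16], the linear parameters drop out of the derivative.

We use three standard facts [17], [18]. Projections and fiberwise infima preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t$ is given, for small $t>0$, by a convergent Puiseux series.

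The set $Z$ of centered states is semialgebraic, being defined by the normal equations. Hence $C(Z)$ is a finite union of points and intervals. If it misses some interval $(c,c+\eta)$, there is nothing to prove. Otherwise it contains such an interval, and we define

$$m(t)=\inf\{G(x):x\in Z,\ C(x)=c+t\},\qquad 0<t<\eta.$$

Select a semialgebraic curve $x(t)\in Z$ with $C(x(t))=c+t$ and $G(x(t))\le m(t)+t$. It is differentiable for small $t>0$.

The columns $\beta_l(t)$ are bounded, so their Puiseux series contain no negative powers. Consequently, $\sum_l\|\dot\beta_l(t)\|\le Lt^{-\theta}$ for some $\theta\in[1/2,1)$ and all small $t$.

The $\lambda_l(t)$ may be unbounded. However, the derivatives of $C$ with respect to them vanish on $Z$. The chain rule therefore gives

$$1=\frac{d}{dt}C(x(t))\le4G(x(t))\sum_l\|\dot\beta_l(t)\|\le4L\,(m(t)+t)\,t^{-\theta}.$$

Since $\theta<1$, we obtain $m(t)\ge t^\theta/(8L)$ for small $t$. ∎

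## Appendix B: Analysis of the Nonconvergent Example

### A. Coordinates

Split $\mathbb R^4=\mathbb R^2\oplus\mathbb R^2$, and use the subscripts $11,12,21,22$ for the corresponding blocks. Put

$$f_1=(1,0)^T,\quad f_{2,3}=(-\tfrac12,\pm\tfrac{\sqrt3}2)^T,\quad \ell_m=(f_m^T,\tfrac45\epsilon)^T,\quad \gamma_0=(0,0,1)^T.$$

The targets (15) are block diagonal, with

$$\mathcal A_{11}=\sum_{m=1}^3f_mf_m^T\otimes\ell_m,\qquad \mathcal A_{22}=\epsilon I\otimes\gamma_0.$$

The columns $(f_m,0)$ and $(0,v)$, with $\|v\|=1$, form a singular diagonalizer that attains $C=\epsilon^2$. Together with Lemma 4, this gives $C_*=C_s=\epsilon^2$.

Write $\beta_m=(p_m,y_m)$ for $m\le3$, and $\beta_4=(z,v)$. Let $Y$ be the $3\times2$ matrix with rows $y_m^T$. Matrices of this shape carry the Frobenius norm. Set

$$h=\|Y\|+\|z\|,\qquad \zeta=\max_m\|p_m-f_m\|.$$

With $F=[f_1\,f_2\,f_3]$, define

$$\Gamma=\frac1{64}\begin{bmatrix}0&-16&-16\\0&4&-12\\0&3&7\end{bmatrix},\qquad Q=\tfrac{16}{25}F^TF-\tfrac45I.$$

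The matrix $\Gamma$ describes the successive substitutions $y_m\leftarrow-\frac14\sum_{j\ne m}y_j$ for $m=1,2,3$. We need the following facts.

- The Frobenius norm of $\Gamma$ is $\sqrt{730}/64<0.43$.
- The range of $\Gamma$ is the plane $\Pi=\{t\in\mathbb R^3:t_1+t_2+4t_3=0\}$.
- On $\Pi$, the eigenvalues of $\Gamma$ are $e^{\pm i\varphi}/8$, with $\cos\varphi=11/16$. Since $11/8$ is not an algebraic integer, $\varphi/\pi$ is irrational.
- The form $Q$ is indefinite on $\Pi$. Its values at $(1,-1,0)$ and $(2,2,-1)$ are $8/25$ and $-36/25$.

### B. One Iteration

*Lemma 5:* Given $\kappa>0$, for every sufficiently small $\epsilon>0$ there is an $\eta>0$ such that an iteration from a centered state with $\zeta,h\le\eta$ has the following properties. Primes denote new values, and the constants in $O(\cdot)$ may depend on $\epsilon$.

1. The first three AC steps have simple largest eigenvalues, and $p_m'=p_m+O(h^2)$. Each of the four steps has $\mu_1/\sigma=1+O(h^2)$.
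2. $\|Y'-\Gamma Y\|\le\kappa h$ and $\|z'\|\le\|Y'\|$.
3. The vector $v'$ is an eigenvector for the largest eigenvalue of $Y'^TQY'+D$, where $D$ is symmetric and $\|D\|\le\kappa\|Y'\|^2$.

The first two properties remain true if the fourth step uses the second largest eigenvalue and its eigenvector instead.

*Proof:* The matrices $p_mp_m^T$ form a basis of the symmetric $2\times2$ matrices. Hence $\mathcal A_{11}=\sum_mp_mp_m^T\otimes\ell_m(p)$, where $\ell_m(p)=\ell_m+O(\zeta)$ is smooth in $p$. Whenever

$$\lambda_m=\ell_m(p)+O(h^2)\quad(m\le3),\qquad \lambda_4=\epsilon\gamma_0+O(h^2), \tag{16}$$

the residual $\mathcal R=\mathcal A-\sum_l\mathcal T_l$ has the blocks

$$\mathcal R_{11}=O(h^2),\quad \mathcal R_{12}=O(h),\quad \mathcal R_{22}=\epsilon(I-vv^T)\otimes\gamma_0+O(h^2). \tag{17}$$

Then $\beta_l^TR_k\beta_l=O(h^2)$ for all $l$ and $k$. The Gram matrix of the four matrices $\beta_l\beta_l^T$ is uniformly invertible. The normal equations therefore show that the DC solution itself satisfies (16).

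Consider the step on column $m\le3$, and suppose that (16) holds. With the current values of all the variables,

$$P_{11}=\sigma_mp_mp_m^T+O(h^2),\qquad P_{22}=\epsilon(\gamma_0^T\gamma_m)(I-vv^T)+O(h^2),$$

$$P_{21}=-\sum_{j\le3,\,j\ne m}(\lambda_j^T\gamma_m)y_jp_j^T-(\lambda_4^T\gamma_m)vz^T.$$

The largest eigenvalue is near one, and the others are near zero. The eigenvector equation gives

$$y_m'=(\mu_1I-P_{22})^{-1}P_{21}p_m'=O(h).$$

Eliminating $y_m'$ shows that $p_m'$ is an eigenvector of $\sigma_mp_mp_m^T+O(h^2)$. Thus $p_m'=p_m+O(h^2)$ and $\mu_1=\sigma_m+O(h^2)$, so (16) is preserved.

For $j\ne m$, we have $f_j^Tf_m=-\frac12$ and $\ell_j^T\ell_m=-\frac12+\frac{16}{25}\epsilon^2$. Also, $\|\ell_m\|^2=1+\frac{16}{25}\epsilon^2$ and $\epsilon\gamma_0^T\ell_m=\frac45\epsilon^2$. It follows that

$$\Big\|y_m'+\tfrac14\sum_{j\le3,\,j\ne m}y_j\Big\|\le\big(L_0\epsilon^2+O(\zeta+h)\big)h,$$

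with an absolute constant $L_0$. Choosing first $\epsilon$ and then $\eta$ small proves $\|Y'-\Gamma Y\|\le\kappa h$.

For the fourth step, put $\alpha_m=\lambda_m^T\gamma_4=\frac45\epsilon+O(\zeta+h)$. Then

$$P_{11}=O(h^2),\quad P_{12}=-\sum_m\alpha_mp_m'y_m'^T,\quad P_{22}=\epsilon(\gamma_0^T\gamma_4)I-\sum_m\alpha_my_m'y_m'^T.$$

The two largest eigenvalues are $\epsilon+O(h)$. For either of them, say $\mu$, the eigenvector satisfies $z'=(\mu I-P_{11})^{-1}P_{12}v'$. Moreover, $v'$ is an eigenvector, with eigenvalue $\mu$, of

$$P_{22}+P_{21}(\mu I-P_{11})^{-1}P_{12}=\epsilon\Big[(\gamma_0^T\gamma_4)I+Y'^TQY'+O(\zeta+h)\|Y'\|^2\Big]. \tag{18}$$

In particular, $\mu=\epsilon+O(h^2)$. The operator norm of $F$ is $\sqrt{3/2}$, and $\frac45\sqrt{3/2}<1$. Hence $\|z'\|\le\|Y'\|$ for small $\eta$.

Finally, $\mu_1I-P\succeq0$, so its Schur complement is positive semidefinite. For $\mu=\mu_1$, the number $\mu_1$ is therefore the largest eigenvalue of (18). This proves the third property. ∎

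### C. Proof of Theorem 3

We take $\kappa\le0.02$ to be a sufficiently small absolute constant, and then choose $\epsilon$ and $\eta$ by Lemma 5.

*Convergent quantities.* Lemma 5 gives $h'\le2\|Y'\|\le0.9h$. If $\zeta_0<\eta/2$ and $h_0$ is small enough, the run stays in the region of the lemma, and $\sum_nh_n^2<\infty$. The first assertion of the theorem now follows from Lemma 5, (16), and (17). By (17), we can also make $C_0$ arbitrarily close to $\epsilon^2$.

*An invariant open set.* Choose $c_0\in(0,1)$ such that $\|\Gamma X\|\ge8c_0\|X\|$ whenever the columns of $X$ lie in $\Pi$. Put $\kappa'=\kappa/c_0$, and require $\kappa'\le c_0$. We impose the nonempty open initial condition

$$\|\Gamma Y\|>c_0h.$$

It is invariant, because it implies $\|\Gamma Y'\|\ge7c_0\|\Gamma Y\|$ and $h'\le4\|\Gamma Y\|$. Consequently, for all $n$,

$$\|Y_{n+1}-\Gamma Y_n\|\le\kappa'\|\Gamma Y_n\|,\qquad \|Y_{n+1}\|\ge(1-\kappa')c_0\|Y_n\|>0. \tag{19}$$

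*Persistent motion.* We claim that there is an absolute integer $J$ with the following property. If $\kappa\le1/J$, the line through $v_n$ turns by at least $1/J$ in one of any $J$ consecutive iterations with $n\ge1$.

Suppose not. For each $J$, take a stretch of a run that violates the claim, and divide its matrices $Y_n$ by the norm of the first one. Pass to a subsequence as $J\to\infty$. By (19) and Lemma 5, we obtain a nonzero $Y$ with columns in $\Pi$, and a unit vector $v$ that is an eigenvector for the largest eigenvalue of $(\Gamma^jY)^TQ\,\Gamma^jY$ for every $j\ge0$.

Identify $\Pi$ with $\mathbb C$ so that $8\Gamma$ is multiplication by $e^{i\varphi}$. The bilinear form of $Q$ becomes

$$Q(t,t')=\psi_0\operatorname{Re}(t\overline{t'})+\operatorname{Re}(\psi_1tt'),$$

where $\psi_1\ne0$ because the form is indefinite. Put $t=Yv$ and $t'=Yv^\perp$, where $v^\perp$ is a unit vector orthogonal to $v$. The powers of $e^{i\varphi}$ are dense in the unit circle. Thus, for every $|\xi|=1$,

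$$Q(\xi t,\xi t')=0,\qquad Q(\xi t,\xi t)\ge Q(\xi t',\xi t').$$

The equality forces $tt'=0$. Since $Y\ne0$, exactly one of $t,t'$ is nonzero. The inequality then makes $Q$ semidefinite on $\Pi$, a contradiction.

This proves the claim, and we require $\kappa\le1/J$. Since $z_n\to0$ and $\|b_4\|$ has a positive limit, the second assertion of the theorem follows.

*Simple eigenvalues.* Consider the initial columns

$$\beta_m=\big(\sqrt{1-t_m^2}\,f_m,\ t_m,\ 0\big),\qquad \beta_4=e_4,$$

where $t$ ranges over a small open disc about zero in $\Pi$. For $t\ne0$, these lie in the open set just constructed.

If every column is parallel or orthogonal to $e_4$, every AC matrix is block diagonal with respect to $e_4^\perp\oplus\mathbb Re_4$. The first three columns then stay in $e_4^\perp$. The fourth step has two candidates: $e_4$, and the eigenvector for the simple largest eigenvalue of the block on $e_4^\perp$. This structure persists until the two candidate eigenvalues tie.

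Fix $n\ge1$, and prescribe which candidate is used in each of the first $n-1$ sweeps. The terms of this prescribed run are real-analytic functions of $t$ on the whole disc, because each eigenvalue used is simple within its block. By the last sentence of Lemma 5, the run satisfies (19) for $t\ne0$.

Let $t^{(n)}$ be the first column of $Y_n$; its second column is zero. The difference $\Delta(t)$ between the two candidate eigenvalues in sweep $n$ is analytic, and (18) gives

$$\big|\Delta(t)/\epsilon-Q(t^{(n)},t^{(n)})\big|\le\kappa\|t^{(n)}\|^2.$$

By (19), the derivative of $t\mapsto t^{(n)}$ at zero is injective. Its range is a plane whose unit vectors lie within $\kappa'/(1-\kappa')$ of $\Pi$. If $\kappa$ is below an absolute constant, this plane contains a unit vector on which $Q$ exceeds $2\kappa$. Thus $\Delta$ is not identically zero, and its zero set has measure zero in the disc.

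There are only countably many choices of $n$ and of the prescription. A first tie in an actual run would place $t$ in one of the corresponding zero sets. For almost every $t$ in the disc, therefore, no tie ever occurs. ∎
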